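# Linear Convergence without Primal–Dual Regularity, and Its Limits, for the Wasserstein Distributionally Robust Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein distributionally robust support vector machine (DRSVM) minimizes a polyhedral function, plus an optional ridge term, over a norm cone. Li, Chen and So solved it by primal-only incremental methods. They left open whether it has the primal–dual regularity from which linear rates for ADMM are usually derived. We answer this for the Euclidean transport cost. The primal–dual error bound can fail, and the best Hölder exponent valid for all instances is $1/2$ without the ridge term and $1/3$ with it.

Even so, without the ridge term, PDHG and ADMM with fixed admissible parameters converge linearly on every instance and from every starting point. This extends to any polyhedral function minimized over one second-order cone or one Euclidean ball, provided that a KKT point exists. The rate is not uniform: the worst error over a bounded set of starting points is $O(1/k)$, and this is tight.

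With the ridge term, convergence is linear at every Wasserstein radius except possibly one, at which the optimal classifier vanishes. At that radius, for an open set of data and an open set of starting points, the error is $\Theta(k^{-1/2})$. Finally, for every $\ell_q$ cone with $q\notin\{1,2,\infty\}$, linear convergence can fail even without the ridge term.

## 1 Introduction

Distributionally robust learning over a Wasserstein ball often reduces to a finite convex program. For the hinge loss, with the $\ell_p$ transport cost on features and a price $\kappa>0$ for flipping a label, the program is [3, 4]

$$
\min_{w,\lambda}\ f(w,\lambda)=\epsilon\lambda+\frac1n\sum_{i=1}^n\max\{1-w^Tz_i,\ 1+w^Tz_i-\kappa\lambda,\ 0\}+\frac c2\|w\|_2^2\quad\text{s.t. }\|w\|_q\le\lambda. \tag{1}
$$

Here $z_i\in\mathbb R^d$ is the $i$-th feature vector times its label, $\epsilon>0$ is the radius, $c\ge0$, and $1/p+1/q=1$.

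Li, Chen and So [1] designed two incremental algorithms for (1) with $q\in\{1,2,\infty\}$, based on projection onto the constraint cone. Their rates are linear or $O(1/k)$ under growth conditions. For $q=2$ they verify these conditions only when some solution is interior to the cone, and otherwise obtain $O(1/\sqrt k)$. One reason they give for avoiding the ADMM framework of [2] is that fast rates for ADMM normally need regularity of the primal–dual solution set, which was not known for (1).

In this paper, we determine how much regularity there is and what rates it permits. We use the standard form of the condition. Let $\mathcal A$ be the KKT operator of (1), defined in Section 2, and let $Z=\mathcal A^{-1}(0)$.

**Definition 1 (Primal–dual error bound).** The error bound holds with exponent $\theta\in(0,1]$ if every bounded set $\mathcal B$ has a constant $\Lambda$ with
$$\operatorname{dist}(\xi,Z)\le\Lambda\|g\|^\theta\qquad\text{for all }\xi\in\mathcal B,\ g\in\mathcal A(\xi).$$
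The problem is *regular* if this holds with $\theta=1$.

For $q\in\{1,\infty\}$, regularity follows from Robinson's theorem [5], so the question concerns $q=2$. Table 1 gives the answer. In it, $\epsilon_0$ is a critical radius computed from the data.

**Table 1: Worst case over instances of (1).** Rates refer to the distance of the $k$-th primal–dual iterate from $Z$.

| $q$ | Parameters | Best exponent | A single run | Uniformly over bounded starts |
|---|---|---|---|---|
| $1,\infty$ | all | $1$ [5] | linear | linear |
| $2$ | $c=0$ | $1/2$ | **linear** | $\Theta(1/k)$ |
| $2$ | $c>0,\ \epsilon\ne\epsilon_0$ | $1$ | linear | linear |
| $2$ | $c>0,\ \epsilon=\epsilon_0$ | $1/3$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2})$ |
| other | $c=0$ | | $\Omega(k^{-1/(\max\{p,q\}-2)})$ | |

The second row says that regularity fails but linear convergence survives. The fourth says that a ridge term can destroy linear convergence. An iteration of PDHG costs one pass over the data and one epigraphical projection. Thus the sublinear rates of [1] can be replaced by linear ones at no greater cost per pass, except possibly when $q=2$, $c>0$ and $\epsilon=\epsilon_0$.

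Linear convergence of ADMM under an error bound is well established [6]. For semidefinite programs, Kang, Jiang and Yang [7] and Jiang [8] prove it for ADMM and PDHG when the limit is strictly complementary. Ding, Lu and Yang [9] develop a local theory for conic programs, and Kang and Yang [10] study regions of slow progress. Cui, Sun and Toh [11] obtain linear rates without a primal–dual error bound for the augmented Lagrangian method, assuming dual quadratic growth. Our theorem for $c=0$ assumes nothing about the limit or about growth. To our knowledge, it is the first such theorem for all programs with one second-order cone.

Our examples also have precedents. Example 3.1 exhibits a critical multiplier in the sense of [12]. Non-Lipschitz KKT maps of quadratic semidefinite programs appear in [13, Example 4.54] and [11, Example 1]. The square-root estimate near a face of the cone is the one behind Sturm's error bound [14]. Comparing the iteration with a linearized model is also central to [7].

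## 2 Epigraphical Projection-based Primal–Dual Algorithms

Write $x=(w,\lambda)$ and $C=\{x:\|w\|_q\le\lambda\}$. An unlabelled norm is Euclidean. Problem (1) is the problem $\min_{x\in C}\max_y\mathcal L(x,y)$ with

$$\mathcal L(x,y)=\tfrac c2\|w\|^2+a^Tx+y^TKx-\psi(y). \tag{2}$$

Here $a=(0,\epsilon)$, and $\psi(y)=-b^Ty$ on $Y$ and $+\infty$ elsewhere, where
$$Y=\{y\in\mathbb R^{2n}_+:y_{i1}+y_{i2}\le1\ \ \forall i\},\qquad (Kx+b)_i=\tfrac1n\big(1-w^Tz_i,\ 1+w^Tz_i-\kappa\lambda\big).$$
For $\xi=(x,y)$, the KKT operator is
$$\mathcal A(\xi)=\big((cw,0)+a+K^Ty+N_C(x)\big)\times\big(\partial\psi(y)-Kx\big).$$
We call any $g\in\mathcal A(\xi)$ a *residual* of $\xi$. The set $Z=X\times S$ of saddle points is nonempty, because $f$ is coercive on $C$ and $Y$ is compact.

Following [15, 16], we write the algorithms as

$$M(\xi^k-\xi^{k+1})\in\mathcal A(\xi^{k+1}),\qquad M=\begin{pmatrix}M_1&-\chi K^T\\-\chi K&M_2\end{pmatrix}. \tag{3}$$

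The parameters are *admissible* if $\chi\in\{-1,0,1\}$, $M_1\succ0$, $M_2\succ0$ and $M\succeq0$. **Throughout, they are admissible and fixed, and (3) is solved exactly.**

**Primal–Dual Hybrid Gradient (PDHG) [17].** Take $\chi=1$, $M_1=I/\alpha$ and $M_2=I/\sigma$, with $\alpha\sigma\|K\|^2\le1$. Then
$$x^{k+1}=\arg\min_{x\in C}\Big\{\mathcal L(x,y^k)+\tfrac1{2\alpha}\|x-x^k\|^2\Big\},\qquad y^{k+1}=\operatorname{proj}_Y\big(y^k+\sigma(K(2x^{k+1}-x^k)+b)\big).$$
The first step is an epigraphical projection, rescaled if $c>0$. The second is one projection onto a triangle per sample.

**Alternating Direction Method of Multipliers (ADMM).** Take $M_1=\sigma K^TK$ and $M_2=I/\sigma$, with $K$ injective. The choices $\chi=\pm1$ give the two update orders. Proximal ADMM adds a positive semidefinite matrix to $M_1$, and then $K$ need not be injective as long as $M_1\succ0$.

## 3 Primal–Dual Regularity of the DRSVM

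Let $q=2$. We begin by showing that regularity can fail.

**Example 3.1.** Let $z_1=(1,0)$, $z_2=(0,1)$, $z_3=(0,-1)$, $\kappa=2$, $\epsilon=1/6$ and $c=0$. Since $f\ge\lambda/6+(1-w_1)_+/3+2/3$, the unique solution is $(1,0,1)$. For small $\tau>0$, put
$$x(\tau)=(\sqrt{1-\tau^2},\tau,1),\qquad y=\big((\tfrac14,\tfrac14),(1,0),(1,0)\big).$$
Then $a+K^Ty=0$. The blocks of $y$ for samples 2 and 3 maximize $\mathcal L(x(\tau),\cdot)$, and both affine pieces of sample 1 are $O(\tau^2)$. So $(x(\tau),y)$ has a residual of size $O(\tau^2)$, while its distance from $Z$ is at least $\tau$. No exponent above $1/2$ is possible. The same holds for the $w$-subproblem of [1, 2], in which $\lambda$ is frozen, at $\lambda=1$.

For $c>0$ the obstruction lies at the apex of the cone. For $\beta\in[0,1]^n$, define
$$m(\beta)=\frac1n\sum_i(1-2\beta_i)z_i,\qquad \bar\beta=\frac1n\sum_i\beta_i,\qquad \varphi(\beta)=\|m(\beta)\|+\kappa\bar\beta,\qquad \epsilon_0=\min\varphi.$$
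We show in Appendix A that $x=0$ solves (1) exactly when $\epsilon\ge\epsilon_0$. Call the data *curved* if some minimizer $\beta^*$ of $\varphi$ satisfies both of the following:

- $m(\beta^*)\neq0$;
- for some $i$, $0<\beta_i^*<1$ and $z_i$ is not parallel to $m(\beta^*)$.

**Example 3.2.** Let $z_1=(1,0)$, $z_2=(2,1)$ and $\kappa=4$. At $\beta^*=(0,\frac12)$ we have $m=(\frac12,0)$ and $\nabla\varphi=(1,0)$. Hence $\epsilon_0=3/2$ and the data are curved. Since $\partial^2\varphi/\partial\beta_2^2>0$ there, the implicit function theorem shows that all nearby $(z_1,z_2,\kappa)$ are curved as well.

**Theorem 3.3.** Consider (1) with $q=2$.

1. If $c=0$, the error bound holds with exponent $1/2$. On Example 3.1 no larger exponent is valid.
2. If $c>0$ and $\epsilon\ne\epsilon_0$, the problem is regular.
3. If $c>0$ and $\epsilon=\epsilon_0$, the error bound holds with exponent $1/3$. For curved data no larger exponent is valid.

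## 4 Convergence Rate Analysis of Primal–Dual Algorithms

Inserted into the usual analysis, the exponent $1/2$ yields only a sublinear rate. The actual behavior is much better.

**Theorem 4.1.** Let $\{\xi^k\}$ be generated by (3).

1. In (2), let $c=0$, let $a$ and $K$ be arbitrary, and let $\psi$ be any proper polyhedral convex function. Let $C$ be the second-order cone or a Euclidean ball of positive radius, and suppose $Z\neq\emptyset$. Then for every $\xi^0$ there are $\xi^*\in Z$ and $\rho<1$ with $\|\xi^k-\xi^*\|=O(\rho^k)$. Moreover, $\operatorname{dist}(\xi^k,Z)=O(1/k)$ uniformly over any bounded set of starting points.
2. For (1) with $q=2$, $c>0$ and $\epsilon\ne\epsilon_0$, convergence is linear, uniformly over any bounded set of starting points.
3. For (1) with $q=2$, $c>0$ and $\epsilon=\epsilon_0$, we have $\operatorname{dist}(\xi^k,Z)=O(k^{-1/2})$, with the same uniformity.

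Part 1 covers every instance of (1) with $q=2$ and $c=0$. Its ball version covers the ADMM for the $w$-subproblem [1, Algorithm 3], with a constant penalty, exact steps and a data matrix of full column rank.

The proof of part 1 compares the iterates with a solution other than their limit. With one cone, a strictly complementary solution always exists, although the limit need not be one. We choose such a solution so that its direction from the limit makes a non-obtuse angle with every direction in the solution set of a polyhedral model. The Fejér inequality for this solution then controls the directions in which the error bound fails.

The next theorem shows where these results stop.

**Theorem 4.2.** The following hold for every admissible choice of parameters.

1. On Example 3.1, there is a bounded set of starting points over which the supremum of $\operatorname{dist}(\xi^k,Z)$ is $\Omega(1/k)$.
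2. Let $q=2$, $c>0$, $\epsilon=\epsilon_0$, and let the data be curved. Then $X=\{0\}$, and for a nonempty open set of starting points,
$$\operatorname{dist}(\xi^k,Z)=\Theta(k^{-1/2}),\qquad \|w^k\|=\Theta(1/k).$$
3. For the same data and $\epsilon=\epsilon_0-\zeta$ with $\zeta>0$ small, the optimal $w$ is nonzero. Some run stays at distance $\Omega(\sqrt\zeta)$ from $Z$ for $\Omega(1/\zeta)$ iterations, with constants independent of $\zeta$.
4. For each $q\in(1,\infty)\setminus\{2\}$, there is an instance of (1) with $c=0$, $d=2$ and $n\le3$ on which $\operatorname{dist}(\xi^k,Z)=\Omega(k^{-1/(\max\{p,q\}-2)})$ for a nonempty open set of starting points.

In particular, for $c=0$, (3) converges linearly on all instances from all starting points if and only if $q\in\{1,2,\infty\}$. The proofs are in the Appendix.

## 5 Conclusion and Future Work

We determined the primal–dual regularity of the Euclidean DRSVM and the sharp rates of PDHG and ADMM on it. The results concern primal–dual methods, and do not change the rates of the two incremental algorithms of [1]. Our linear rates are also not explicit. It would be useful to bound them in terms of the data, and to learn whether randomized single-sample versions of (3) converge linearly on every instance with $q=2$ and $c=0$.

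## Appendix

Section A proves the error bounds, Section B the convergence rates, and Section C the lower bounds. We write $A\lesssim B$ if $A$ is at most a constant times $B$. The constant may depend on the instance, the algorithm, and a bounded set containing the points and residuals in question. We write $A\asymp B$ if the inequality holds in both directions. Unless stated otherwise, $C$ is the second-order cone.

### A: Primal–Dual Error Bounds

Let $\mathcal G=\{(x,s)\in C\times C:x^Ts=0\}$. Then $g\in\mathcal A(\xi)$ means that
$$g_x=(cw,0)+a+K^Ty-s,\qquad g_y+Kx\in\partial\psi(y),\qquad (x,s)\in\mathcal G. \tag{4}$$
We call $s$ the *slack*. For $\bar\xi\in Z$ with slack $\bar s$, subtracting the two systems and using the monotonicity of $\partial\psi$ gives
$$\langle g,\xi-\bar\xi\rangle\ge c\|w-\bar w\|^2+s^T\bar x+\bar s^Tx. \tag{5}$$
All three terms on the right are nonnegative.

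For a unit vector $u$, put $r=(u,1)$ and $r'=(-u,1)$. A pair in $\mathcal G$ with both entries nonzero lies in $\mathbb R_+r\times\mathbb R_+r'$ for some $u$. For $x\in C$,
$$\operatorname{dist}(x,\mathbb R_+r)^2\le\|w-\lambda u\|^2\le2\lambda\,r'^Tx. \tag{6}$$

For a finite union of polyhedra $\Gamma$, let $Z_\Gamma$ be the solution set of (4) with $g=0$ and with $\mathcal G$ replaced by $\Gamma$.

**Lemma A.1.** If $Z_\Gamma\ne\emptyset$, then (4) implies $\operatorname{dist}(\xi,Z_\Gamma)\lesssim\|g\|+\operatorname{dist}((x,s),\Gamma)$.

*Proof.* Robinson's theorem [5] states the following. If the graph of a multifunction $\Phi$ is a finite union of polyhedra, then $\Phi(g')\subseteq\Phi(0)+\Lambda\|g'\|\mathbb B$ for some $\Lambda$ and all small $g'$, where $\mathbb B$ is the unit ball.

Let $(x',s')$ be a nearest point of $\Gamma$. Then $(x',y)$ solves the $\Gamma$-system with a residual $g'$ satisfying $\|g'\|\lesssim\|g\|+\operatorname{dist}((x,s),\Gamma)$. Apply the theorem to the solution map of that system. If $g'$ is not small, the claim follows from boundedness. ∎

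**Lemma A.2.** If some solution has $\bar x\in\operatorname{int}C$ or $\bar s\in\operatorname{int}C$, then the problem is regular.

*Proof.* Suppose $\bar x\in\operatorname{int}C$. Then $\|s\|\lesssim s^T\bar x\lesssim\|g\|$ by (5). Take $\Gamma=\mathbb R^{d+1}\times\{0\}$. The set $Z_\Gamma$ is convex, contains $\bar\xi$, and has a point $\xi'$ within $O(\|g\|)$ of $\xi$.

Since $x\in C$ and $\bar x$ is interior, $(1-t)x'+t\bar x\in C$ for some $t\in[0,1]$ with $t\lesssim\|g\|$. Hence $(1-t)\xi'+t\bar\xi\in Z$, and this point is within $O(\|g\|)$ of $\xi$.

If $\bar s\in\operatorname{int}C$, then $\|x\|\lesssim\|g\|$. Take $\Gamma=\{0\}\times\mathbb R^{d+1}$ and apply the same argument to the slacks. ∎

**Lemma A.3.** Let $c=0$, let $\psi$ be polyhedral, and let $Z\ne\emptyset$. If the hypothesis of Lemma A.2 fails, then some solution has $\bar x\ne0$ and $\bar s\ne0$. For each such solution, (4) implies
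$$\operatorname{dist}(\xi,Z)^2\lesssim\|g\|^2+\langle g,\xi-\bar\xi\rangle. \tag{7}$$

*Proof.* The objective $h(x)=a^Tx+\psi^*(Kx)$ is polyhedral, with $\partial h(x)=a+K^T\partial\psi^*(Kx)$. So the slacks of solutions at $x\in X$ are exactly the $s\in\partial h(x)$ with $(x,s)\in\mathcal G$. Also, $h(x+tv)=h(x)+th'(x;v)$ for small $t>0$.

Suppose $X=\{0\}$. The set $\partial h(0)$ misses $\operatorname{int}C$. Separating the two gives $v\in C\setminus\{0\}$ with $h'(0;v)\le0$. Then $tv\in X$ for small $t$, a contradiction. So $X$ contains some $\bar x\neq0$, which lies on a boundary ray $\mathbb R_+r$.

Suppose that all slacks at $\bar x$ vanish. Then $h'(\bar x;\cdot)\ge0$. If $r'^Tv>0$, then $\bar x+tv$ is interior for small $t$. It is therefore not optimal, so $h'(\bar x;v)>0$. On $\{r'^Tv=1\}$, the polyhedral function $h'(\bar x;\cdot)$ either attains its infimum or is identically $+\infty$. Hence, for some $\mu>0$, we have $h'(\bar x;v)\ge\mu r'^Tv$ for all $v$. Thus $\mu r'\in\partial h(\bar x)$ is a nonzero slack, a contradiction.

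Finally, given a solution with $\bar x,\bar s\ne0$, take $\Gamma=\mathbb R_+r\times\mathbb R_+r'\subseteq\mathcal G$. Then $\bar\xi\in Z_\Gamma\subseteq Z$. By (6) and (5),
$$\operatorname{dist}((x,s),\Gamma)^2\lesssim\bar s^Tx+s^T\bar x\le\langle g,\xi-\bar\xi\rangle.$$
Lemma A.1 gives (7). ∎

**Proof of the error bounds in Theorem 3.3.** Part 1 follows from Lemmas A.2 and A.3.

Let $c>0$, so that the optimal $\bar w$ is unique, and write $D=\operatorname{dist}(\xi,Z)$.

*Case $\bar w\ne0$.* Put $u=\bar w/\|\bar w\|$ and
$$\Gamma=\{(x,s):r'^Tx\ge0,\ s\in\mathbb R_+r',\ x^Ts=0\}. \tag{8}$$
Then $Z_\Gamma$ is the saddle set of $\mathcal L$ with $C$ replaced by the half-space $r'^Tx\ge0$. The sets $\Gamma$ and $\mathcal G$ agree where $w=\bar w$, so $Z\subseteq Z_\Gamma$. Strong convexity forces $w=\bar w$ on $Z_\Gamma$, so $Z_\Gamma=Z$.

We claim that $\operatorname{dist}((x,s),\Gamma)\lesssim\|w-\bar w\|$ on $\mathcal G$. This is clear if $s=0$ or $x=0$. Otherwise $(x,s)=(\lambda(u',1),\mu(-u',1))$ with $\|u'-u\|\lesssim\|w-\bar w\|$, and we compare with $(\lambda r,\mu r')$.

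Now use Lemma A.1, and (5) at the nearest solution. They give $D\lesssim\|g\|+(\|g\|D)^{1/2}$, so $D\lesssim\|g\|$.

*Case $\bar w=0$ and $X\neq\{0\}$.* Lemma A.2 applies.

*Case $X=\{0\}$.* The maximizers of $\mathcal L(0,\cdot)$ are the points $y(\beta)=((1-\beta_i,\beta_i))_i$ with $\beta\in[0,1]^n$, and
$$a+K^Ty(\beta)=(-m(\beta),\ \epsilon-\kappa\bar\beta). \tag{9}$$
So $0\in X$ exactly when $\epsilon\ge\epsilon_0$. If $\epsilon>\epsilon_0$, some slack is interior and Lemma A.2 applies. This proves part 2.

It remains to treat $\epsilon=\epsilon_0$ with $X=\{0\}$. The function $\lambda\mapsto f(0,\lambda)$ is polyhedral and has the unique minimizer $0$ on $\mathbb R_+$. Hence
$$\lambda\lesssim f(0,\lambda)-f(0)\lesssim\|w\|+f(x)-f(0).$$
If $\hat y$ maximizes $\mathcal L(x,\cdot)$, then
$$f(x)-f(0)\le\mathcal L(x,\hat y)-\mathcal L(0,y)\le\langle g,\xi-(0,\hat y)\rangle\lesssim\|g\|.$$
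So $\|x\|\lesssim\eta:=\|w\|+\|g\|$. Lemma A.1 with $\Gamma=\{0\}\times\mathbb R^{d+1}$ then shows that $y$ is within $O(\eta)$ of some $y(\beta)$.

The vectors (9) miss $\operatorname{int}C$, so some $v\in C\setminus\{0\}$ has nonpositive inner product with all of them. Thus $v^Ts\lesssim\eta$. The face $C\cap v^\perp$ is $\{0\}$ or a ray, and it contains the slack of every solution. Its squared distance from $s$ is $O(v^Ts)$, by (6) in the case of a ray. Lemma A.1 with $\Gamma=\{0\}\times(C\cap v^\perp)$ gives
$$D^2\lesssim\|g\|+\|w\|. \tag{10}$$
By (5), it follows that
$$D^4\lesssim\|g\|^2+\langle g,\xi-\bar\xi\rangle\qquad\text{uniformly in }\bar\xi\in Z. \tag{11}$$
Taking the nearest $\bar\xi$ yields $D\lesssim\|g\|^{1/3}$. Optimality of this exponent is proved in Section C. ∎

### B: Convergence Rate Analysis

The facts collected before the proof of Theorem 4.1 hold for any nonempty closed convex $C$.

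The map $(M+\mathcal A)^{-1}$ is everywhere defined and Lipschitz, with a constant independent of $a$. For $\chi=0$ this holds because $M\succ0$. For $\chi=\pm1$ the system is block triangular with strongly monotone diagonal blocks.

Thus (3) reads $\xi^{k+1}=T\xi^k$, where $T=(M+\mathcal A)^{-1}M$. Write $\|v\|_M^2=v^TMv$. Monotonicity and the Lipschitz property give
$$\|T\xi-T\xi'\|_M^2+\|(\xi-T\xi)-(\xi'-T\xi')\|_M^2\le\|\xi-\xi'\|_M^2, \tag{12}$$
$$\|T\xi-T\xi'\|\lesssim\|\xi-\xi'\|_M,\qquad \|T\xi-\xi\|\lesssim\|g\|\quad\text{for }g\in\mathcal A(\xi). \tag{13}$$
By [16, Corollary 2.10], if $\mathcal A$ is maximal monotone with a zero and $(M+\mathcal A)^{-1}$ is Lipschitz, the iterates converge to a zero. Call the limit $\xi^*$ and its slack $s^*$. Put
$$g^{k+1}=M(\xi^k-\xi^{k+1}),\qquad D_k=\operatorname{dist}_M(\xi^k,Z),\qquad e_k=\|\xi^k-\xi^*\|_M.$$
Then $\|g^{k+1}\|\asymp\|\xi^k-\xi^{k+1}\|_M$. For $\bar\xi\in Z$,
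$$\|\xi^k-\bar\xi\|_M^2-\|\xi^{k+1}-\bar\xi\|_M^2=\|\xi^k-\xi^{k+1}\|_M^2+2\langle g^{k+1},\xi^{k+1}-\bar\xi\rangle, \tag{14}$$
and the last term is nonnegative. So $D_k$ is nonincreasing and $e_k\le2D_k$. By (13),
$$\|\xi^{k+1}-\xi^*\|\lesssim e_k,\qquad D_{k+1}\lesssim\operatorname{dist}(\xi^{k+1},Z)\lesssim D_k.$$

If $D_{k+1}\lesssim\|g^{k+1}\|$, then (14) gives $D_{k+1}^2\lesssim D_k^2-D_{k+1}^2$, which is linear convergence. In particular, regularity implies linear convergence, uniformly over bounded sets of starting points.

**Lemma B.1.** Let $\xi^\circ$ belong to a set $\mathcal M$ and satisfy $\|T\xi^\circ-\xi^\circ\|_M\le\eta$. Suppose that $\operatorname{dist}_M(T\xi,\mathcal M)\le\Lambda(\|\xi-T\xi\|_M+\eta)$. Then, with $\rho=(1+\Lambda^{-2})^{-1/2}<1$,
$$\operatorname{dist}_M(T\xi,\mathcal M)\le\rho\|\xi-\xi^\circ\|_M+3\eta,\qquad \|\xi-T\xi\|_M\le\|\xi-\xi^\circ\|_M+2\eta.$$

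*Proof.* By (12) and the triangle inequality, the planar vector $(\|T\xi-\xi^\circ\|_M,\|\xi-T\xi\|_M)$ has length at most $\|\xi-\xi^\circ\|_M+\sqrt2\eta$. With $\delta=\operatorname{dist}_M(T\xi,\mathcal M)$, its entries are at least $\delta$ and $\delta/\Lambda-\eta$. Both claims follow. ∎

**Proof of Theorem 4.1, parts 2 and 3.** Part 2 follows from Theorem 3.3. In part 3, either the problem is regular or (11) holds. In the latter case, (14) gives $D_{k+1}^4\lesssim D_k^2-D_{k+1}^2$. So $D_k^{-2}$ increases by at least a positive constant at each step, and $D_k=O(k^{-1/2})$. ∎

**Proof of Theorem 4.1, part 1, for the cone.** We may assume that the hypothesis of Lemma A.2 fails. For any solution $\bar\xi$ with $\bar x,\bar s\neq0$, summing (14) and using (7) gives
$$\sum_{j>k}D_j^2\lesssim\|\xi^k-\bar\xi\|_M^2-\|\xi^*-\bar\xi\|_M^2=e_k^2-2\langle\bar\xi-\xi^*,\xi^k-\xi^*\rangle_M. \tag{15}$$

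*The uniform bound.* Fix one such $\bar\xi$. By (15), $B_k:=\sum_{j\ge k}D_j^2\lesssim D_k$, uniformly over bounded sets of starting points. Hence $B_k-B_{k+1}\gtrsim B_k^2$, so $B_k=O(1/k)$. Since $kD_{2k}^2\le B_k$, we get $D_k=O(1/k)$.

For linear convergence, we use the following fact. A nonnegative sequence with $\sum_{j\ge k}E_j\le\Lambda E_k$ for all large $k$ decays geometrically, because its tail sums contract by the factor $1-1/\Lambda$. There are three cases.

**Case 1: $x^*\ne0$ and $s^*\ne0$.** Take $\bar\xi=\xi^*$ in (15). Then $\sum_{j\ge k}e_j^2\lesssim e_k^2$.

**Case 2: exactly one of $x^*$ and $s^*$ is nonzero.** Choose $u$ so that $x^*\in\mathbb R_+r$ and $s^*\in\mathbb R_+r'$. Define
$$G=\{x:r'^Tx\ge0\}\ \text{ if }x^*\ne0,\qquad G=\mathbb R_+r\ \text{ if }s^*\neq0.$$
Let $\Gamma=\{(x,s)\in G\times G^*:x^Ts=0\}$, where $G^*$ is the dual cone. Then $Z_\Gamma=X_G\times S_G$ is the saddle set of $\mathcal L$ with $C$ replaced by $G$, and it contains $\xi^*$.

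*Step 1: $\mathcal G$ and $\Gamma$ agree to second order.* We claim that a point of either set at small distance $e$ from $(x^*,s^*)$ is within $O(e^2)$ of the other set. Since $x$ and $s$ play symmetric roles, assume $x^*\neq0$, so that $\Gamma$ is (8). Put $u'=w/\|w\|$. Then $\|u'-u\|=O(e)$ and $\|w\|-u^Tw=O(e^2)$.

A point $(x,0)\in\mathcal G$ lies in $\Gamma$. A point $(x,0)\in\Gamma$ enters $\mathcal G$ when $\lambda$ is raised to $\max\{\lambda,\|w\|\}$, a change of $O(e^2)$. The remaining points have the forms
$$\big((w,\|w\|),\ \mu(-u',1)\big)\in\mathcal G,\qquad \big((w,u^Tw),\ \mu(-u,1)\big)\in\Gamma,$$
with $\mu=O(e)$. For the same $w$ and $\mu$, these differ by $O(e^2)$.

*Step 2: the iterates approach $Z_\Gamma$ quickly.* Since $\mathcal L$ is constant on $X_G\times S_G$,
$$(y-y^*)^TK(x-x^*)=0\qquad\text{for all }x\in X_G,\ y\in S_G. \tag{16}$$
Thus $\|\xi-\xi^*\|_M\asymp\|\xi-\xi^*\|$ on $Z_\Gamma$. So $\delta_k:=\operatorname{dist}_M(\xi^k,Z_\Gamma)$ is attained at a point $\xi^\circ$ with $\|\xi^\circ-\xi^*\|\lesssim e_k$.

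By Step 1, $\xi^\circ$ is within $O(e_k^2)$ of a point having a residual of size $O(e_k^2)$. Hence $\|T\xi^\circ-\xi^\circ\|_M\lesssim e_k^2$ by (13).

The iterate $\xi^{k+1}$ and its slack are within $O(e_k)$ of $\xi^*$ and $s^*$. So Step 1 and Lemma A.1 give $\delta_{k+1}\lesssim\|g^{k+1}\|+e_k^2$. By Lemma B.1, for some $\rho<1$ and all large $k$,
$$\delta_{k+1}\le\rho\delta_k+O(e_k^2). \tag{17}$$

*Step 3: choice of the comparison solution.* We find $\bar\xi\in Z$ with $\bar x,\bar s\ne0$ such that
$$\langle\bar\xi-\xi^*,\xi-\xi^*\rangle_M\ge0\qquad\text{for all }\xi\in Z_\Gamma. \tag{18}$$

Suppose $s^*\ne0$ and $x^*=0$. Then $X$ and $X_G$ both equal $\{x\in\mathbb R_+r:Kx\in\partial\psi(y^*)\}$. By Lemma A.3, this set contains some $\bar x\ne0$. Take $\bar\xi=(\bar x,y^*)$. By (16), the inner product in (18) equals $\bar x^TM_1x$. This is nonnegative because $x\in\mathbb R_+\bar x$.

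Suppose $x^*\ne0$ and $s^*=0$. Then $S$ and $S_G$ both equal the polyhedron
$$\{y\in\partial\psi^*(Kx^*):a+K^Ty\in\mathbb R_+r'\}.$$
Let $\mathcal T$ be the polyhedral cone generated by $S-y^*$, and let $\ell(v)$ be the last coordinate of $K^Tv$. Since $s^*=0$, we have $\ell\ge0$ on $\mathcal T$. By Lemma A.3, $\ell$ does not vanish identically on $\mathcal T$.

Let $\bar v$ minimize $\frac12v^TM_2v-\ell(v)$ over $\mathcal T$. The minimum is negative, so $\bar v\ne0$. The optimality conditions give
$$\bar v^TM_2v\ge\ell(v)\ge0\quad(v\in\mathcal T),\qquad \ell(\bar v)=\bar v^TM_2\bar v>0.$$
For small $t>0$, the point $\bar\xi=(x^*,y^*+t\bar v)$ is a solution with nonzero slack. By (16), the inner product in (18) equals $t\bar v^TM_2(y-y^*)\ge0$.

*Step 4: conclusion.* Apply (18) to $\xi^\circ$. This gives $-\langle\bar\xi-\xi^*,\xi^k-\xi^*\rangle_M\lesssim\delta_k$. Put $E_k=e_k^2+\delta_k$. Then (15) yields $\sum_{j\ge k}e_j^2\lesssim E_k$, and summing (17) yields
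$$\sum_{j\ge k}\delta_j\lesssim\delta_k+\sum_{j\ge k}e_j^2\lesssim E_k.$$
So $E_k$ decays geometrically.

**Case 3: $x^*=s^*=0$.** The set $\mathcal G$ is a closed cone. The graph of $\partial\psi$ is a finite union of polyhedra, so it is locally conic about each of its points. By (4), the graph of $\mathcal A$ therefore coincides near $(\xi^*,0)$ with a translate of a closed cone.

Put $t_k=\|\xi^k-\xi^*\|$. We claim that $t_k\lesssim\|g^k\|$ for large $k$. Otherwise, along a subsequence, $g^k/t_k\to0$ and $(\xi^k-\xi^*)/t_k\to v$. Then $\xi^*+t_kv\in Z$ for large $k$, so $D_k=o(t_k)$. But then
$$t_k\lesssim e_{k-1}\le e_k+\|\xi^k-\xi^{k-1}\|_M\lesssim D_k+\|g^k\|=o(t_k),$$
a contradiction. Thus $D_k\lesssim\|g^k\|$, and convergence is linear. ∎

**Proof of Theorem 4.1, part 1, for the ball $\|x\|\le R$.** Now $\mathcal G=\{(x,s):-s\in N_C(x)\}$, and (5) becomes
$$\langle g,\xi-\bar\xi\rangle\ge s^T(\bar x-x)+\bar s^T(x-\bar x),$$
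with both terms nonnegative. If some $\bar x\in X$ is interior, the first term is $\gtrsim\|s\|$, and the proof of Lemma A.2 applies.

Otherwise $X=\{Ru\}$ for a unit vector $u$. The argument in Lemma A.3, with $r'$ replaced by $-u$, gives a solution with slack $\bar s=-\mu u$ and $\mu>0$. For any such solution,
$$\bar s^T(x-\bar x)\ge\frac{\mu}{2R}\|x-\bar x\|^2.$$
The distance from $(x,s)$ to $\{\bar x\}\times\mathbb R_+(-u)$ is $O(\|x-\bar x\|)$, so Lemma A.1 gives (7). The uniform bound and Case 1 follow as before.

If $s^*=0$, use Case 2 with
$$G=\{x:u^Tx\le R\},\qquad \Gamma=\{(x,s):-s\in N_G(x)\},\qquad \ell(v)=-u^TK^Tv.$$
Step 1 holds because the sphere and its tangent plane are $O(e^2)$ apart, their normals differ by $O(e)$, and $\|s\|=O(e)$. Steps 2–4 are unchanged, with $r'$ replaced by $-u$. ∎

### C: Lower Bounds

By (12), the step lengths $\|\xi^{k+1}-\xi^k\|_M$ are nonincreasing. Together with (13), this gives
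$$\|\xi^k-\xi^0\|\lesssim k\|g\|\qquad\text{for }g\in\mathcal A(\xi^0). \tag{19}$$

**Proof of Theorem 4.2, part 1.** Start from $(x(\tau),y)$ in Example 3.1, with $\tau$ a small constant times $1/k$. By (19), $\operatorname{dist}(\xi^k,Z)\ge\tau-O(k\tau^2)\ge\tau/2$. ∎

To keep a single run slow forever, we use the following lemma. It holds for any $q$.

**Lemma C.1.** Let $\mathcal M$ be compact, $\hat\xi\in\mathcal M\cap Z$ and $\gamma>1$. Suppose that:

1. every $\xi\in\mathcal M$ has a residual of size $O(\operatorname{dist}(\xi,Z)^\gamma)$;
2. $\operatorname{dist}(\xi,\mathcal M)\lesssim\|g\|+\operatorname{dist}(\xi,Z)^\gamma$ whenever $g\in\mathcal A(\xi)$ and $(\xi,g)$ is near $(\hat\xi,0)$;
3. $\hat\xi$ is a limit of points of $\mathcal M\setminus Z$.

Then, for a nonempty open set of starting points, $D_k\gtrsim k^{-1/(\gamma-1)}$ and $\|g^{k+1}\|\lesssim D_k^\gamma$.

*Proof.* Intersecting $\mathcal M$ with a small closed ball about $\hat\xi$ preserves the hypotheses. For $\xi\in\mathcal M$, hypothesis 1 and (13) give
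$$\operatorname{dist}(\xi,Z)\lesssim\operatorname{dist}_M(\xi,Z)+\operatorname{dist}(\xi,Z)^\gamma.$$
If the ball is small, the last term can be absorbed. So $\operatorname{dist}(\xi,Z)\lesssim\operatorname{dist}_M(\xi,Z)$ on $\mathcal M$.

Start near $\hat\xi$. By (13) and (14), all pairs $(\xi^{k+1},g^{k+1})$ stay near $(\hat\xi,0)$. Let $\delta_k=\operatorname{dist}_M(\xi^k,\mathcal M)$, attained at $\xi^\circ$. Then $\|T\xi^\circ-\xi^\circ\|_M\lesssim(D_k+\delta_k)^\gamma$. Hypothesis 2 and Lemma B.1 give constants $\rho<1$ and $\Lambda$ such that
$$\delta_{k+1}\le\rho\delta_k+\Lambda(D_k+\delta_k)^\gamma,\qquad \|\xi^k-\xi^{k+1}\|_M\le\delta_k+\Lambda(D_k+\delta_k)^\gamma.$$

Choose $A$ with $\rho A+2^\gamma\Lambda<A$. Consider the starting points close to $\hat\xi$ with $\delta_0<AD_0^\gamma$. They form an open set, which is nonempty by hypothesis 3.

Suppose $\delta_k\le AD_k^\gamma$. Since $D_k\le D_0$ is small, $\delta_k\le D_k$. Therefore
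$$\delta_{k+1}\le(\rho A+2^\gamma\Lambda)D_k^\gamma,\qquad D_{k+1}\ge D_k-(A+2^\gamma\Lambda)D_k^\gamma.$$
For small $D_0$, these imply $\delta_{k+1}\le AD_{k+1}^\gamma$. By induction they hold for all $k$, and $\|g^{k+1}\|\lesssim D_k^\gamma$. The second inequality shows that $D_k^{1-\gamma}$ grows by at most a constant per step. ∎

**Proof of Theorem 4.2, parts 2 and 3, and optimality of the exponent $1/3$.** Let $\beta^*$ and $i$ be as in the definition of curved data. Near $\beta^*$, define
$$u(\beta)=m(\beta)/\|m(\beta)\|,\qquad u=u(\beta^*),\qquad \omega(\beta)=\|u(\beta)-u\|.$$
We have $\partial_j\varphi(\beta^*)=(\kappa-2u^Tz_j)/n$. So $\beta_j^*=0$ if $\kappa>2u^Tz_j$, and $\beta_j^*=1$ if $\kappa<2u^Tz_j$. Let $F$ be the face of the cube on which these coordinates are fixed at these values. Then
$$\varphi(\beta)-\epsilon_0=\big(\|m(\beta)\|-u^Tm(\beta)\big)+\nabla\varphi(\beta^*)^T(\beta-\beta^*). \tag{20}$$
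Both terms are nonnegative. The second vanishes on $F$ and is $\gtrsim\operatorname{dist}(\beta,F)$ on the cube. Near $\beta^*$, the first is $\asymp\omega(\beta)^2$.

*Approximate solutions.* Let $\epsilon=\epsilon_0-\zeta$, with $\zeta\ge0$ small. For $\beta\in F$ in a small closed ball about $\beta^*$, put
$$t(\beta)=\frac{\varphi(\beta)-\epsilon}{c},\qquad x(\beta)=t(\beta)\,(u(\beta),1),\qquad \xi(\beta)=(x(\beta),y(\beta)).$$
Then $t(\beta)\asymp\omega(\beta)^2+\zeta$. By (9), the slack $(\epsilon-\kappa\bar\beta)(-u(\beta),1)$ gives $g_x=0$ in (4).

At the point $t(\beta)(u,1)$, both affine pieces of each sample $j$ are positive. The second exceeds the first by $t(\beta)(2u^Tz_j-\kappa)$. So $y(\beta)$ maximizes $\mathcal L$ at that point, which is at distance $t(\beta)\omega(\beta)$ from $x(\beta)$. Therefore
$$\xi(\beta)\text{ has a residual of size }O\big((\omega(\beta)^2+\zeta)\,\omega(\beta)\big). \tag{21}$$
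In particular, $\xi(\beta^*)\in Z$, and the optimal $w$ is $\zeta u/c$. If $\zeta=0$, complementarity with the nonzero slack of $\xi(\beta^*)$ forces $X=\{0\}$.

Every dual solution has the form $y(\beta)$ with $m(\beta)\in\mathbb Ru$. For $\zeta=0$, this follows from (9) and (20). For $\zeta>0$, it follows from the positivity of the affine pieces and complementarity with $x(\beta^*)\ne0$. Since $m$ is affine,
$$\operatorname{dist}(\xi(\beta),Z)\gtrsim\omega(\beta). \tag{22}$$

Let $\beta_\tau$ be $\beta^*$ with its $i$-th coordinate increased by $\tau$. For small $\tau>0$, we have $\beta_\tau\in F$ and $\omega(\beta_\tau)\asymp\tau$.

For $\zeta=0$, (21) and (22) rule out every exponent above $1/3$. For $\zeta>0$, take $\tau=\sqrt\zeta$. The residual is $O(\zeta^{3/2})$ and the distance is $\Omega(\sqrt\zeta)$, so (19) proves part 3.

*A slow run.* Let $\zeta=0$. We apply Lemma C.1 with $\mathcal M=\{\xi(\beta)\}$, $\hat\xi=\xi(\beta^*)$ and $\gamma=3$. Hypotheses 1 and 3 have just been checked.

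For hypothesis 2, let $g\in\mathcal A(\xi)$ with $(\xi,g)$ near $(\hat\xi,0)$. The vector $\nu=Kx+b+g_y$ lies in $N_Y(y)$ and has positive entries. So $y=y(\beta)$ for some $\beta$.

By (4), $x$ minimizes $\frac c2\|w\|^2-m'^Tw+\mu\lambda$ over $C$, where
$$m'=m(\beta)+O(\|g\|),\qquad \mu=\epsilon_0-\kappa\bar\beta+O(\|g\|)>0.$$
Hence $x=t'(u',1)$, with $u'=m'/\|m'\|$ and $t'=(\|m'\|-\mu)_+/c$.

If $\beta\in F$, these formulas give $\|\xi-\xi(\beta)\|\lesssim\|g\|$.

If $\beta\notin F$, then $\beta_j\ne\beta_j^*$ for some $j$ with $\kappa\ne2u^Tz_j$. Suppose $\kappa>2u^Tz_j$; the other case is symmetric. Then $\beta_j>0$ forces $\nu_{j2}\ge\nu_{j1}$, that is,
$$t'(\kappa-2u'^Tz_j)\le O(\|g\|).$$
Since $u'$ is near $u$, we get $t'\lesssim\|g\|$. Hence $\varphi(\beta)-\epsilon_0\lesssim\|g\|$. By (20), the projection $\beta'$ of $\beta$ onto $F$ satisfies $\|\beta-\beta'\|\lesssim\|g\|$, and so $t(\beta')\lesssim\|g\|$. Thus $\|\xi-\xi(\beta')\|\lesssim\|g\|$, which proves hypothesis 2.

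Lemma C.1 and Theorem 4.1 now give $\operatorname{dist}(\xi^k,Z)\asymp k^{-1/2}$ and $\|g^k\|\lesssim k^{-3/2}$. By (10), $\|w^k\|\gtrsim1/k$. By (5), $c\|w^k\|^2\le\|g^k\|\operatorname{dist}(\xi^k,Z)\lesssim k^{-2}$. ∎

**Proof of Theorem 4.2, part 4.** For general $q$, the slack lies in the dual cone, which is the $\ell_p$ cone. Both instances below have $\kappa=4$ and the unique primal solution $(1,0,1)$, by the argument of Example 3.1. In each we use Lemma C.1, with $\mathcal M$ a short closed arc. For $(\xi,g)$ near the solution and $0$, the second affine piece of every sample is negative, so $y_{j2}=0$ for all $j$.

*Case $q>2$.* Take the samples of Example 3.1 and $\epsilon=1/6$. The unique dual solution is $y^*=((\frac12,0),(1,0),(1,0))$. Let $\mathcal M$ consist of the points
$$\big((1,\tau,\|(1,\tau)\|_q),\ y^*\big).$$
With the slack $\frac16(-\nabla\|w\|_q,1)$, their residuals are $O(|\tau|^{q-1})$.

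Near the solution, the blocks of $y$ for samples 2 and 3 equal $(1,0)$. Since $0<y_{11}<1$, we have $w_1=1+O(\|g\|)$. The slack is nonzero, so $\lambda=\|w\|_q$ and $s=\mu(-\nabla\|w\|_q,1)$. The last and first coordinates of $g_x$ give
$$\mu=\tfrac16+O(\|g\|),\qquad y_{11}=\tfrac12+O(\|g\|+|w_2|^q).$$
So Lemma C.1 applies with $\gamma=q-1$.

*Case $q<2$.* Take $z_1=(1,1)$, $z_2=(1,-1)$ and $\epsilon=1/2$. The unique dual solution has $y_{11}=y_{21}=\frac12$. Let $\mathcal M$ consist of the points with
$$y_{11}=\tfrac12+\tau,\qquad y_{21}=\tfrac12-\tau,\qquad y_{12}=y_{22}=0,\qquad \lambda=1,$$
and with $w$ the gradient of $\|\cdot\|_p$ at $(\frac12,\tau)$. Then $w=(1,0)+O(|\tau|^{p-1})$. With the slack $(-\frac12,-\tau,\|(\frac12,\tau)\|_p)$, their residuals are $O(|\tau|^{p-1})$.

Near the solution, $0<y_{11},y_{21}<1$ and the slack is nonzero, so $x=(1,0,1)+O(\|g\|)$. Put $\tau=(y_{11}-y_{21})/2$ and $\mu=(y_{11}+y_{21})/2$. The slack lies on the boundary of the $\ell_p$ cone, so $\|(\mu,\tau)\|_p=\frac12+O(\|g\|)$. Thus $\mu=\frac12+O(\|g\|+|\tau|^p)$, and $\xi$ is within $O(\|g\|+|\tau|^{p-1})$ of $\mathcal M$. Since $|\tau|\le\operatorname{dist}(\xi,Z)$, Lemma C.1 applies with $\gamma=p-1$. ∎
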